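\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,parskip}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\scrG}{\mathscr{G}}
\newcommand{\scrT}{\mathscr{T}}
\newcommand{\pb}{\bar p_n}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\cover}{cover}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\artanh}{artanh}

\title{Critical credible levels and a Gaussian coverage law\\
for communities in sparse planted bi-section models}
\author{Claude}
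\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The credible levels at which all credible sets become confidence sets are
determined for sparse planted bi-section models with a bounded
signal-to-noise ratio $\kappa_n$. The logarithm of the posterior mass of the
true community assignment (resp.\ of a ball around it) is shown to be
asymptotically normal, below, at and above the Kesten-Stigum threshold, in
assortative and disassortative graphs. Consequently, the lowest frequentist
coverage among credible sets (resp.\ enlarged credible sets) of level $1-a_n$
is $\Phi((\log(1/a_n)-H_n)/\sqrt{V_n})+o(1)$, where $H_n$ is an entropy and
$V_n$ is of order $n\kappa_n$. This replaces the sufficient conditions of
Kleijn and van Waaij by one that is necessary and sufficient, and permits
values of $a_n$ that are larger by a factor exponential in $n\kappa_n$. The
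same limit gives the size of the smallest confidence sets to second order.
\end{abstract}

\section{Credible sets and confidence sets in sparse graphs}
\label{sec:intro}

Networks whose vertices fall into hidden groups are commonly described by the
stochastic block model \citep{Holland83}. Its simplest instance is the
\emph{planted bi-section model}: there are two communities of $n$ vertices,
and edges appear independently, with probability $p_n$ inside a community and
$q_n$ across. Most of the literature, reviewed by \citet{Abbe18}, asks for a
point estimate of the bi-section. This paper concerns confidence sets for it,
particularly those obtained from a posterior distribution.

What can be estimated depends on the signal-to-noise ratio,
\[
  \kappa_n=\frac{n(p_n-q_n)^2}{p_n+q_n}.
\]
Exact recovery requires $\kappa_n$ to be at least of order $\log n$
\citep{Abbe16,MNS16a}. Almost-exact recovery is possible if and only if
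$\kappa_n\to\infty$ \citep{MNS16a}, with error rates found by \citet{Zhang16}.
When degrees are bounded, $\kappa_n$ is bounded too, and estimates can beat a
random guess only above the Kesten-Stigum threshold $\kappa=1$
\citep{Decelle11,Massoulie14,MNS15,MNS18}.

Frequentist uncertainty quantification in this model was taken up by
\citet{KvW18}, building on \citet{Kleijn21}. They show that credible sets,
enlarged by $k_n$ exchanges of vertex pairs, are confidence sets if the
posterior concentrates within distance $k_n$ of the truth (their theorems~4.1
and~4.2). Without such concentration, they obtain coverage by letting the
credible level $1-a_n$ approach one quickly. If $\Theta_n$ is the set of
bi-sections, the condition,
\begin{equation}
  \label{eq:old1}
  a_n=o\bigl(|\Theta_n|^{-1}\bigr),\qquad |\Theta_n|=4^{n+o(n)},
\end{equation}
suffices without enlargement (their proposition~4.3). For sparse graphs with
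$p_n-q_n=o(n^{-1})$ and $n|\sqrt{p_n}-\sqrt{q_n}|\to\infty$, enlargement
relaxes this to a condition recalled as \eqref{eq:old2} below (their
theorem~4.5). Finite-sample bounds for communities of unknown sizes are in
\citet{KvW21}. All these conditions are sufficient only.

For bounded $\kappa_n$, the posterior has since become well understood to
first order, in the variant of the model with independent labels. Its entropy
per vertex was computed by \citet{DAM17} for growing degrees and by
\citet{COKPZ18} for $p_n<q_n$. The remaining case was reduced to a problem on
trees, and partly solved, by \citet{ACGP21}. It was completed by \citet{YP22},
whose uniqueness theorem also extends the optimal accuracy result of
\citet{MNS16b} to all $\kappa$. Together with concentration results like
those of \citet{AM15}, this describes posterior weights up to factors
$e^{o(n)}$, which is too coarse to distinguish one confidence level from
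another. Gaussian fluctuations of log-partition functions have been proved for
random 2-SAT \citep{Chatterjee24} and for the Ising ferromagnet on
Erd\H os-R\'enyi graphs \citep{CKRZZ26}. Neither covers our posterior: the
first result uses Gibbs uniqueness, which fails here at low temperature, and
the second concerns a model without planting, frustration or balance
constraint.

We have two aims. The first is a \emph{central limit theorem} for minus the
logarithm of the posterior mass of a ball of radius $k_n$ around the truth.
Denote the mean and variance of that quantity by $H_n(k_n)$ and $V_n(k_n)$.
The second and principal aim is the \emph{exact conversion rule} that follows
(theorem~\ref{thm:main}): the lowest coverage among $k_n$-enlarged credible
sets of level $1-a_n$ is,
\[
  \Phi\biggl(\frac{\log(1/a_n)-H_n(k_n)}{\sqrt{V_n(k_n)}}\biggr)+o(1),
  \qquad V_n(k_n)\asymp n\kappa_n .
\]
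For sparse graphs with $p_n\asymp q_n$ and $n\kappa_n\to\infty$, this holds
with all radii $k_n=o(n)$ if $\kappa_n$ is bounded and degrees are at most
$n^{o(1)}$. If $\kappa_n\to0$, as in theorem~4.5 of \citet{KvW18}, it also
holds with $k_n\sim\beta n$, $\beta<1/2$. In addition we find the size of the
smallest confidence sets, and the order of the smallest credible sets, about
which \citet[section~4]{KvW18} ask.

Section~\ref{sec:model} sets up the model and expresses coverage in terms of
posterior mass. Section~\ref{sec:posterior} proves the central limit theorem,
section~\ref{sec:uq} applies it to uncertainty quantification, and
section~\ref{sec:disc} discusses what remains open. Appendix~\ref{app:defs}
collects notation and standard inequalities. Appendix~\ref{app:trees} contains
the facts about trees that we need, including the theorem of \citet{YP22}.

\section{The planted bi-section model, posteriors and coverage}
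\label{sec:model}

This section fixes the model and the assumptions, reduces coverage to the
distribution of a single random variable, and computes how that variable
responds to a single edge.

\subsection{The model and its sparsity conditions}

Let $N=2n$, let $\Sigma_n$ be the set of $\sigma\in\{-1,1\}^N$ with
$\sum_i\sigma_i=0$, and let $\Theta_n$ be the set of classes
$\theta=\{\sigma,-\sigma\}$. For a pair of vertices $e=\{i,j\}$ we write
$\theta_e=\sigma_e=\sigma_i\sigma_j$, and $\av_e$ denotes the average over all
$\binom N2$ pairs. The metric $k(\theta,\theta')$ is the least number of pair
exchanges that turns $\theta$ into $\theta'$. It is related to the overlap
$R$ by,
\begin{equation}
  \label{eq:overlap}
  R(\theta,\theta'):=\frac1N\Bigl|\sum_i\sigma_i\sigma'_i\Bigr|
  =1-\frac{2k(\theta,\theta')}n,\qquad
  \av_e\theta_e\theta'_e=R(\theta,\theta')^2+O(n^{-1}).
\end{equation}
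For $p_n,q_n\in(0,1)$, put,
\[
  \pb=\frac{p_n+q_n}2,\qquad \eta_n=\frac{p_n-q_n}{p_n+q_n},\qquad
  \lambda_n=\log\frac{p_n(1-q_n)}{q_n(1-p_n)},
\]
so that $\kappa_n=N\pb\eta_n^2$. Under $P_\theta$, the graph $X=(X_e)$ has
independent Bernoulli entries with means $\pb(1+\eta_n\theta_e)$, and
$p_\theta(X)$ denotes the likelihood. The true assignment is $\theta_0$, with
probability $P_0$ and expectation $E_0$. We write $r_e=E_0X_e$ and
$v_e=r_e(1-r_e)$.

The following assumption is in force throughout the paper.
\begin{itemize}
\item[(A)] $\pb\to0$, $\sup_n|\eta_n|<1$, $\sup_n\kappa_n<\infty$ and
  $n\kappa_n\to\infty$. Moreover, $\kappa_n\to0$ or $n\pb\leq n^{o(1)}$.
\end{itemize}
It implies $|\lambda_n|\leq C|\eta_n|$, $v_e\asymp\pb$ and
$\eta_n^2\sum_ev_e\asymp n\kappa_n$. The main example is the
\emph{Kesten-Stigum phase}, by which we mean that $np_n\to c$ and $nq_n\to d$
for distinct $c,d>0$. For the radii of enlargement we use the condition,
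\begin{itemize}
\item[(B)] $\kappa_nk_n=o(n)$ and $\limsup_nk_n/n<1/2$.
\end{itemize}

\subsection{Posterior mass and lowest coverage}

The prior $\Pi_n$ is uniform on $\Theta_n$. By Hoeffding's inequality and
$\binom{2n}n\geq4^n/(2\sqrt n)$,
\begin{equation}
  \label{eq:sphere}
  \Pi_n\bigl(k(\theta,\theta_0)=j\bigr)
  \leq2\binom nj^2\Big/\binom{2n}n\leq4\sqrt n\,e^{-n(1-2j/n)^2}.
\end{equation}
With $Z_A=\sum_{\theta\in A}p_\theta(X)$, the posterior is
$\Pi(A|X)=Z_A/Z_{\Theta_n}$. All bi-sections have the same number of
within-community pairs, so,
\begin{equation}
  \label{eq:ising}
  \Pi(\{\theta\}|X)\propto\exp\Bigl(\frac{\lambda_n}2\sum_eX_e\theta_e\Bigr).
\end{equation}
We write $\PP$ and $\EE$ for the joint law in which $\sigma$ is uniform on
$\Sigma_n$, $\theta=\{\sigma,-\sigma\}$ and $X\sim P_\theta$. Permutations of
the vertices act transitively on $\Theta_n$. Hence, if $f(\theta,X)$ is
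invariant under simultaneous permutation of its arguments, its law under $\PP$
is the law of $f(\theta_0,X)$ under $P_0$. We refer to this as
\emph{invariance}.

\begin{definition}
A credible set of level $1-a$ is a map $x\mapsto D(x)\subset\Theta_n$ with
$\Pi(D(x)|x)\geq1-a$ for all graphs $x$. Its $k$-enlargement $D^k(x)$ consists
of all assignments within distance $k$ of $D(x)$. The \emph{lowest coverage}
is,
\[
  \cover_n(a,k)=\min_D\min_{\theta\in\Theta_n}
  P_\theta\bigl(\theta\in D^k(X)\bigr),
\]
where $D$ ranges over the credible sets of level $1-a$.
\end{definition}

Conversion theorems like those of \citet{KvW18} assert that
$\cover_n(a_n,k_n)\to1$. Let $B_k=\{\theta:k(\theta,\theta_0)\leq k\}$ and,
\[
  J_n(k)=-\log\Pi(B_k|X),\qquad H_n(k)=E_0J_n(k),\qquad V_n(k)=\Var_0J_n(k).
\]
By invariance, the law of $J_n(k)$ does not depend on $\theta_0$, and
$H_n(0)=\log|\Theta_n|-I(\sigma;X)$ is the expected entropy of the posterior.

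\begin{proposition}
\label{prop:cover}
For all $n$, $k$ and $0<a<1$, we have
$\cover_n(a,k)=P_0(J_n(k)<\log(1/a))$.
\end{proposition}
\begin{proof}
If $\Pi(B_k|X)>a$, every credible set of level $1-a$ meets $B_k$, so its
enlargement contains $\theta_0$. Conversely, let $D=\Theta_n\setminus B_k$
when $\Pi(B_k|X)\leq a$, and $D=\Theta_n$ otherwise. This set has level $1-a$,
and $\theta_0\in D^k$ only when $\Pi(B_k|X)>a$.
\end{proof}

\begin{remark}
A credible set that commutes with all permutations of the vertices has
coverage at least $1-a$, by invariance. This is an instance of a classical
fact \citep{Hora66}. Like the theorems it improves, theorem~\ref{thm:main}
places no such restriction on the credible set. The lower bound on size in
theorem~\ref{thm:size} applies to all confidence sets, equivariant or not.
\end{remark}

\subsection{Likelihood ratios and the effect of one edge}

For a function $F$ of the graph, let $\Delta_eF$ be its value with $X_e=1$
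minus its value with $X_e=0$. Consider the posterior based on all pairs except
$e$. Let $u_e$ be the mean of $\theta_e$ under this posterior, and let $w_e$
be the mean under the same posterior conditioned on $B_k$. Thus
$u_e=\EE[\sigma_e|(X_f)_{f\neq e}]$.

\begin{lemma}
\label{lem:edge}
Uniformly in $e$, $k$ and $X$,
\[
  \Delta_eJ_n(k)=\log\frac{1+\eta_nu_e}{1+\eta_nw_e}+O(\pb|\eta_n|),
  \qquad|\Delta_eJ_n(k)|\leq C|\eta_n| .
\]
\end{lemma}
\begin{proof}
The sum $Z_{\Theta_n}$ is a factor that does not involve $X_e$, times
$\pb(1+\eta_nu_e)$ if $X_e=1$, and times $1-\pb(1+\eta_nu_e)$ if $X_e=0$. The
same holds for $Z_{B_k}$ with $w_e$. Substitute this in
$J_n(k)=\log Z_{\Theta_n}-\log Z_{B_k}$.
\end{proof}

\begin{lemma}
\label{lem:weak}
If $\kappa_n\to0$, then
$\max_\theta|\log(p_\theta/p_{\theta_0})(X)|=o_{P_0}(n)$.
\end{lemma}
\begin{proof}
If $k(\theta,\theta_0)=j$, then by \eqref{eq:ising},
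\begin{equation}
  \label{eq:lr}
  \log(p_\theta/p_{\theta_0})(X)=\lambda_n(T-S),
\end{equation}
where $S$ and $T$ are independent binomials with $2j(n-j)\leq n^2$ trials and
success probabilities $p_n$ and $q_n$. For fixed real $s$,
\[
  \log E_0e^{s\lambda_n(T-S)}
  \leq2j(n-j)\bigl(p_n(e^{-s\lambda_n}-1)+q_n(e^{s\lambda_n}-1)\bigr)
  \leq C_sn\kappa_n=o(n).
\]
So for $s,\delta>0$, the maximum exceeds $\delta n$ with probability at most
$2\cdot4^ne^{-s\delta n+o(n)}$. Take $s=2/\delta$.
\end{proof}

\section{Local structure and fluctuations of the posterior}
\label{sec:posterior}

We first show that $u_e$ and $w_e$ are nearly determined by the edges and the
true labels close to $e$, and then deduce asymptotic normality of $J_n(k_n)$.
Since it is enough to argue along subsequences, we assume in this section that
$\kappa_n\to\kappa$ and $\eta_n\to\eta$.

We use the following objects from appendix~\ref{app:trees}: the broadcast tree
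$\scrT(c,d)$, the belief propagation operator $Q=Q_{\kappa,\eta}$ on laws
$\mu$ on $[-1,1]$, and the second moment $x(\mu)$. The iterates
$Q^\ell\delta_1$ converge to a fixed point $\mu_*$, and their second moments
$x_\ell$ converge to $x_*=x(\mu_*)<1$. The number $x_*$ is positive if and
only if $\kappa>1$.

\subsection{Local approximation of posterior correlations}

Fix $\ell\geq1$. For a set of vertices $U$, let $\nu_U$ be the law on
$\{\tau\in\{-1,1\}^N:\tau=\sigma\text{ off }U\}$ with weights proportional to
$\exp(\frac12\lambda_n\sum_eX_e\tau_e)$. No balance constraint is imposed on
$\tau$. Let $U_i$ be the set of vertices at graph distance less than $\ell$
from $i$. If $\kappa>0$, define $m_i$ to be the mean of $\tau_i$ under
$\nu_{U_i}$. If $\kappa=0$, put $m_i=0$. Products $m_im_j$ depend on $\sigma$
only through $\theta$, and under $P_0$ they are evaluated at $\theta_0$.

The first lemma says that the remainder of the graph carries no information
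beyond $m_i$. This needs care, since the balance constraint determines any one
label from the others. We therefore spread the constraint over many
neighbourhoods at once.

\begin{lemma}
\label{lem:oracle}
Let $\kappa>0$ and $r\in\{2,4\}$. Uniformly over functions $h$ of the graph
with $|h|\leq1$,
\[
  \EE\bigl[h(X)(\sigma_1\cdots\sigma_r-m_1\cdots m_r)\bigr]\to0 .
\]
\end{lemma}
\begin{proof}
Take $L=\lceil\log^2n\rceil$ disjoint $r$-tuples $A_1,\ldots,A_L$ of vertices,
and write $\sigma_A$ and $m_A$ for products over $A$. By permuting vertices,
we find functions $h_j$ with $|h_j|\leq1$ such that the expectation in
question equals $\EE Y$, where,
\[
  Y=\frac1L\sum_{j=1}^Lh_j(X)(\sigma_{A_j}-m_{A_j}).
\]
Let $U$ be the union of the sets $U_i$ over these $rL$ vertices, let
$S(\tau)=\sum_{i\in U}\tau_i$, and let $\scrG$ be generated by $X$ and the
labels outside $U$. The number $s=S(\sigma)=-\sum_{i\notin U}\sigma_i$ is
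$\scrG$-measurable. By \eqref{eq:ising}, the law of $\sigma$ given $\scrG$ is
exactly $\nu_U(\,\cdot\,|S=s)$.

Let $G\in\scrG$ be the event that the $rL$ neighbourhoods of depth $\ell$ are
disjoint and $\nu_U(S=s)\geq N^{-2}$. We claim that $\PP(G)\to1$. The event
depends only on the isomorphism type of the labelled neighbourhoods, so we may
replace them by the independent trees of lemma~\ref{lem:coupling}. In these
trees, given their shapes and the labels of generation $\ell$, the labels in
$U$ have law $\nu_U$. With high probability $|U|\leq N$, and then $S$ has at
most $N+1$ values. The conditional probability that it takes a value of
$\nu_U$-probability below $N^{-2}$ is then at most $(N+1)N^{-2}$, which proves
the claim.

On $G$, the blocks $U_i$ are independent under $\nu_U$, and $m_{A_j}$ is the
$\nu_U$-mean of $\tau_{A_j}$. Hoeffding's inequality under $\nu_U$ gives, on
$G$,
\[
  \PP\bigl(|Y|>\delta\bigm|\scrG\bigr)\leq2N^2e^{-L\delta^2/2}\to0,
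\]
for every $\delta>0$. As $|Y|\leq2$, the assertion follows.
\end{proof}

The next lemma shows that the posterior does as well as the tree, although it
observes no labels. The device of revealing a few labels goes back to
\citet{Montanari08}, and is used for this model by \citet{DAM17} and
\citet{ACGP21}.

\begin{lemma}
\label{lem:area}
We have $\liminf_n\EE u_e^2\geq x_*^2$, and,
\begin{equation}
  \label{eq:info}
  I(\sigma;X)\geq\tfrac18(N-1)\kappa_n\,(1-\EE u_e^2).
\end{equation}
\end{lemma}
\begin{proof}
Give the pairs independent uniform times $s_f\in[0,1]$, and let $\omega$
reveal each $\sigma_i$ independently with probability $\epsilon$. Let
$\scrF_e^t$ be generated by the times $s_f$, $f\neq e$, and by those $X_f$,
$f\neq e$, for which $s_f\leq t$. Put,
\[
  u^{t,\epsilon}=\EE[\sigma_e|\scrF_e^t,\omega],\qquad
  \rho(t,\epsilon)=\EE(u^{t,\epsilon})^2 .
\]
The function $\rho$ does not depend on $e$ and is non-decreasing in both
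arguments. Also $\rho(1,0)=\EE u_e^2$, $\rho(t,1)=1$ and
$\EE(u^{t,\epsilon}-u^{t,0})^2=\rho(t,\epsilon)-\rho(t,0)$. Given $\scrF_e^t$
and $\omega$, the variable $X_e$ is Bernoulli with mean
$\pb(1+\eta_nu^{t,\epsilon})\leq2\pb$. The chain rule in the order of the
times, followed by \eqref{eq:kl}, gives,
\[
  I(\omega;X)=\sum_e\int_0^1I(\omega;X_e|\scrF_e^t)\,dt
  \geq\frac{(N-1)\kappa_n}8\int_0^1
  \bigl(\rho(t,\epsilon)-\rho(t,0)\bigr)\,dt .
\]
For $\epsilon=1$ this proves \eqref{eq:info}.

For the first assertion we may assume $\kappa>1$. Since
$I(\omega;X)\leq I(\omega;\sigma)\leq\epsilon N\log2$, restriction of the
integral to $[t,1]$ shows that,
\begin{equation}
  \label{eq:remove}
  \EE u_e^2\geq\rho(t,\epsilon)-\frac{12\,\epsilon}{\kappa_n(1-t)},
  \qquad0<t<1 .
\end{equation}
Let $e=\{1,2\}$, and consider the neighbourhood of depth $\ell$ of $i\in e$
in the graph observed by $\scrF_e^t$. If it is a tree, let $\tilde m_i$ be the
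conditional mean of the root label given the revealed labels of generation
$\ell$, computed in the tree model of lemma~\ref{lem:coupling}. Otherwise let
$\tilde m_i=0$. By that lemma and the continuity of $Q$,
\[
  \rho(t,\epsilon)\geq2\,\EE[\sigma_1\sigma_2\tilde m_1\tilde m_2]
  -\EE[\tilde m_1^2\tilde m_2^2]\to
  x\Bigl(Q_{t\kappa,\eta}^\ell
  \bigl(\epsilon\delta_1+(1-\epsilon)\delta_0\bigr)\Bigr)^2 .
\]
As $\ell\to\infty$, the right-hand side tends to $x_*(t\kappa,\eta)^2$ for
every $\epsilon>0$, by theorem~\ref{thm:yp}. In \eqref{eq:remove}, let
$n\to\infty$, then $\epsilon\downarrow0$, and finally $t\uparrow1$, using
lemma~\ref{lem:tree}.
\end{proof}

\begin{theorem}
\label{thm:local}
We have $\EE u_e^2\to x_*^2$ and,
\begin{equation}
  \label{eq:local}
  \lim_{\ell\to\infty}\limsup_{n\to\infty}\;
  \av_{e=\{i,j\}}E_0(u_e-m_im_j)^2=0 .
\end{equation}
Moreover, the posterior concentrates on a sphere: for every $\delta>0$,
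\begin{equation}
  \label{eq:shell}
  E_0\,\Pi\Bigl(\,\Bigl|\frac{k(\theta,\theta_0)}n-\frac{1-x_*}2\Bigr|>\delta
  \Bigm|X\Bigr)\to0 .
\end{equation}
\end{theorem}
\begin{proof}
Let $\langle\cdot\rangle$ denote posterior expectation,
$R=R(\theta,\theta_0)$ and $z_r=\EE[\sigma_1\cdots\sigma_r|X]$. Expanding
powers of $R$ and using invariance, we get,
\[
  E_0\langle R^r\rangle=\EE z_r^2+O(n^{-1})\quad(r=2,4),\qquad
  \EE z_2^2\geq\EE u_e^2 .
\]
If $\kappa=0$, then \eqref{eq:sphere} and lemma~\ref{lem:weak} give
$E_0\langle R^2\rangle\to0$, and all assertions follow.

Let $\kappa>0$ and $e=\{1,2\}$. Lemma~\ref{lem:oracle} with $h=u_e$ gives
$\EE u_em_1m_2=\EE u_e\sigma_e+o(1)=\EE u_e^2+o(1)$, and
lemma~\ref{lem:coupling} gives $\EE m_1^2m_2^2\to x_\ell^2$. Hence,
\[
  0\leq\EE(u_e-m_1m_2)^2=x_\ell^2-\EE u_e^2+o(1).
\]
Since $x_\ell\to x_*$, lemma~\ref{lem:area} and invariance yield the first two
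assertions. Lemma~\ref{lem:oracle} with $h=z_4$ and the Cauchy-Schwarz
inequality give $\EE z_4^2\leq(\EE z_4^2)^{1/2}x_\ell^2+o(1)$ for all $\ell$,
so $\limsup_n\EE z_4^2\leq x_*^4$. Together with
$\liminf_n\EE z_2^2\geq x_*^2$, this shows that
$E_0\langle(R^2-x_*^2)^2\rangle\to0$, which implies \eqref{eq:shell}.
\end{proof}

It remains to approximate $w_e$, the correlation inside the ball.

\begin{lemma}
\label{lem:ball}
Assume (B) and $k_n/n\to\beta$, and put $\gamma=(1-2\beta)^2$. With $k=k_n$,
\[
  \av_eE_0(w_e-\gamma\,\theta_{0,e})^2\to0 .
\]
\end{lemma}
\begin{proof}
Let $\langle\cdot\rangle_B$ denote expectation over two independent draws
$\theta,\theta'$ from the posterior conditioned on $B=B_{k_n}$. On the event
$X_e=0$, whose probability is at least $1-2\pb$, we have
$|w_e-\langle\theta_e\rangle_B|\leq C\pb$. By \eqref{eq:overlap},
\[
  \av_e(\langle\theta_e\rangle_B-\gamma\theta_{0,e})^2
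  =\langle R(\theta,\theta')^2\rangle_B
  -2\gamma\langle R(\theta,\theta_0)^2\rangle_B+\gamma^2+O(n^{-1}).
\]
So it suffices that $R(\theta,\theta_0)\to1-2\beta$ and
$R(\theta,\theta')\to\gamma$ in probability. If $\beta=0$, this holds
uniformly on $B\times B$.

If $\beta>0$, then $\kappa=0$ by (B). First let $\theta,\theta'$ be uniform on
$B$. The distance $j\leq k_n$ to $\theta_0$ has probability proportional to
$\binom nj^2$. Because $\beta<1/2$, it is less than $k_n-\delta n$ with
exponentially small probability. Given the distances $j,j'$, the exchanged
vertices in each community form independent uniform subsets of sizes $j,j'$.
By Hoeffding's inequality, the size of their intersection is within $\delta n$
of $jj'/n$, except with exponentially small probability. So both limits hold
under the uniform law, and deviations of any fixed size have exponentially
small probability. By lemma~\ref{lem:weak}, the conditioned posterior has
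density at most $e^{o_{P_0}(n)}$ with respect to the uniform law on $B$, so
the limits carry over.
\end{proof}

\subsection{Asymptotic normality of log-posterior mass}

We expose the pairs one at a time. Martingales of this kind are also the basis
of the central limit theorem of \citet{Chatterjee24}. Here
theorem~\ref{thm:local} takes the place of Gibbs uniqueness.

\begin{theorem}
\label{thm:clt}
Under (A) and (B), we have $V_n(k_n)\asymp n\kappa_n$, and
$(J_n(k_n)-H_n(k_n))/\sqrt{V_n(k_n)}$ converges weakly under $P_0$ to the
standard normal distribution.
\end{theorem}
\begin{proof}
Pass to a subsequence along which also $k_n/n\to\beta$, and omit $n$ and $k_n$
from $J$, $H$ and $V$. Order the pairs in any way, and let $\scrF_e$ be
generated by the $X_f$ with $f<e$. Then,
\[
  J-H=\sum_e(X_e-r_e)\,E_0[\Delta_eJ|\scrF_e]
\]
is a sum of uniformly bounded martingale differences, with predictable
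variation,
\[
  W=\sum_ev_e\,E_0[\Delta_eJ|\scrF_e]^2,\qquad E_0W=V .
\]
Lemma~\ref{lem:edge} gives $V\leq Cn\kappa_n$. By the martingale central limit
theorem, it is enough to show that $V\geq C^{-1}n\kappa_n$ and
$E_0|W-V|=o(n\kappa_n)$.

\emph{Lower bound for $V$.} By Jensen's inequality,
\[
  V\geq\sum_ev_e(E_0\Delta_eJ)^2\geq C^{-1}n\kappa_n\,y_n^2,\qquad
  y_n:=-\av_eE_0[\theta_{0,e}\Delta_eJ]/\eta_n .
\]
By lemma~\ref{lem:edge} and the mean value theorem,
$-\Delta_eJ/\eta_n=\zeta_e(w_e-u_e)+O(\pb)$, where $1/2\leq\zeta_e\leq C$.
Lemma~\ref{lem:ball} then gives,
\[
  y_n=\av_eE_0\bigl[\zeta_e(\gamma-\theta_{0,e}u_e)\bigr]+o(1).
\]
If $\beta=0$, then $\gamma-\theta_{0,e}u_e\geq0$, and
$\av_eE_0\theta_{0,e}u_e=\EE u_e^2$, so $\liminf y_n\geq(1-x_*^2)/2>0$. If
$\beta>0$, then $\kappa=0$ and $\EE u_e^2\to0$, so
$\liminf y_n\geq\gamma/2>0$.

\emph{Local approximation of $W$.} For $e=\{i,j\}$, put,
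\[
  g_e=\log\frac{1+\eta_nm_im_j}{1+\eta_n\gamma\theta_{0,e}},\qquad
  W'=\sum_ev_e\,E_0[g_e|\scrF_e]^2 .
\]
Then $|g_e|\leq C|\eta_n|$. Lemmas~\ref{lem:edge} and~\ref{lem:ball} and
\eqref{eq:local} imply,
\begin{equation}
  \label{eq:approx}
  \av_eE_0|\Delta_eJ-g_e|\leq|\eta_n|\,\delta_{n,\ell},\qquad
  \lim_{\ell\to\infty}\limsup_{n\to\infty}\delta_{n,\ell}=0 .
\end{equation}
Therefore $E_0|W-W'|\leq Cn\kappa_n\delta_{n,\ell}$.

\emph{Concentration of $W'$.} If $\kappa=0$, then $W'$ is not random, so let
$\kappa>0$. For a pair $f$, let $\mathscr N_f$ be the set of vertices within
distance $\ell$ of an end-point of $f$, in the graph with $X_f=0$. Changing
$X_f$ alters $m_i$ only if $i\in\mathscr N_f$. If $e\leq f$, then
$E_0[g_e|\scrF_e]$ does not depend on $X_f$. If $e>f$, then $\Delta_f$
commutes with $E_0[\,\cdot\,|\scrF_e]$. Hence,
\[
  |\Delta_fW'|\leq C\pb\eta_n^2\sum_e
  P_0(e\cap\mathscr N_f\neq\varnothing\,|\,\scrF_e).
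\]
At most $N|\mathscr N_f|$ pairs meet $\mathscr N_f$, so \eqref{eq:doob} gives
$E_0(\Delta_fW')^2\leq C\kappa_n^2E_0|\mathscr N_f|^2$. Comparison with a
branching process with $\mathrm{Bin}(N,2\pb)$ offspring shows that
$E_0|\mathscr N_f|^2\leq C_\ell(1+N\pb)^{2\ell}\leq n^{o(1)}$. By the
Efron-Stein inequality,
\[
  \Var_0W'\leq\sum_fv_fE_0(\Delta_fW')^2\leq n^{1+o(1)}\kappa_n^2
  =o(n^2\kappa_n^2).
\]
Altogether, $E_0|W-V|\leq2E_0|W-W'|+(\Var_0W')^{1/2}
\leq n\kappa_n(C\delta_{n,\ell}+o(1))$. Let $n\to\infty$ and then
$\ell\to\infty$.
\end{proof}

\subsection{Mean and variance in the Kesten-Stigum phase}

Now let $np_n\to c$ and $nq_n\to d$, so that $\kappa=(c-d)^2/(c+d)$ and
$\eta=(c-d)/(c+d)$. Define,
\[
  \psi_\pm(y)=\log\frac{1\pm\eta y}{1\pm\eta},\qquad
  h_*=2\log2+\int_0^1E\bigl[c\,\psi_+(M_1M_2)+d\,\psi_-(M_1M_2)\bigr]\,dt,
\]
where $M_1,M_2$ are independent with law $\mu_*(t\kappa,\eta)$.

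The variance involves two correlated trees, an idea that
\citet{Chatterjee24} adapted from spin glass theory. For $t\in[0,1]$, mark the
edges of $\scrT((2-t)c,(2-t)d)$ independently as shared, first or second, with
probabilities proportional to $t$, $1-t$ and $1-t$. The component of the root
formed by shared and first edges is a copy of $\scrT(c,d)$. So is the one
formed by shared and second edges. In each copy, multiply the root label by
its conditional mean given that copy's shape and its labels in generation
$\ell$. By reverse martingale convergence these products have almost-sure
limits $(M,M')$ as $\ell\to\infty$. For independent copies $(M_1,M_1')$ and
$(M_2,M_2')$, put,
\[
  v_*=\int_0^1E\bigl[c\,\psi_+(M_1M_2)\psi_+(M_1'M_2')
  +d\,\psi_-(M_1M_2)\psi_-(M_1'M_2')\bigr]\,dt .
\]

To describe the effect of enlargement, let $P^{B_k}$ be the uniform mixture of
the $P_\theta$, $\theta\in B_k$. For all $p_n,q_n$, the definitions give,
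\begin{equation}
  \label{eq:split}
  H_n(k)=H_n(0)-\log|B_k|+K_n(k),\qquad K_n(k):=\KL(P_0\|P^{B_k}),
\end{equation}
where $|B_k|=\sum_{j\leq k}\binom nj^2$ for $k<n/2$.

\begin{proposition}
\label{prop:constants}
In the Kesten-Stigum phase:
\begin{itemize}
\item[(i.)] $H_n(0)/n\to h_*$, and $h_*<2\log2$;
\item[(ii.)] $V_n(k_n)/n\to v_*>0$ whenever $k_n=o(n)$;
\item[(iii.)] $0\leq K_n(k)\leq Ck^2/n$ for all $k<n/2$.
\end{itemize}
\end{proposition}

Part (i.) is the counterpart for exact bi-sections of the known entropy limit
\citep{COKPZ18,ACGP21,YP22}.

\begin{proof}
(i.) Let $J^t$, $H(t)$, $\Pi_t$ and $E_0^t$ refer to the model with edge
probabilities $tp_n,tq_n$ and to $k=0$. Then $H(0+)=\log|\Theta_n|$. In
$H'(t)$, differentiation of the posterior contributes nothing, because
invariance reduces that term to the mean of
$-\sum_\theta\partial_t\Pi_t(\{\theta\}|X)=0$. Differentiation of the law of
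$X$ leaves $H'(t)=\sum_er_eE_0^t\Delta_eJ^t$, which is $O(n)$ uniformly in
$t$. Replace $\Delta_eJ^t$ by $g_e$, using \eqref{eq:approx} with $\gamma=1$.
If $\sigma_e=\pm1$, then $g_e=\psi_\pm(\sigma_im_i\,\sigma_jm_j)+o(1)$. There
are $n^2+O(n)$ pairs of either kind, with $nr_e\to c$ and $nr_e\to d$
respectively. By lemma~\ref{lem:coupling}, $\sigma_im_i$ and $\sigma_jm_j$
are asymptotically independent of each other and of $\sigma_e$, with law
$Q^\ell_{t\kappa,\eta}\delta_1$. Letting $\ell\to\infty$, we see that
$H'(t)/n$ converges to the integrand in $h_*$. Dominated convergence gives
the limit, and \eqref{eq:info} gives $h_*<2\log2$.

(ii.) Apply \eqref{eq:cov} to $J_n(k_n)$ and replace both differences by
$g_e$, again using \eqref{eq:approx}. The union of the graphs $X$ and $X^t$ in
\eqref{eq:cov} is a planted bi-section graph. Up to factors $1+O(n^{-1})$, a
pair is an edge of both with probability $tr_e$ (for $t>0$), and of a
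specified one only with probability $(1-t)r_e$. So lemma~\ref{lem:coupling},
applied to the union, shows that the marked neighbourhoods of the end-points
of $e$ converge to two independent marked trees as above. Let $n\to\infty$
and then $\ell\to\infty$, and use dominated convergence in $t$. Positivity
follows from theorem~\ref{thm:clt}.

(iii.) Fix a representative $\sigma_0$ of $\theta_0$, and represent each
$\theta\in B_k$ by the $\sigma$ closer to $\sigma_0$. Fix $e$, and let $\pi_i$
be the probability that $\sigma_i\neq\sigma_{0,i}$ under the posterior based
on $(X_f)_{f<e}$ and conditioned on $B_k$. For $e=\{i,j\}$, the conditional
probability of $X_e=1$ under $P^{B_k}$ differs from $r_e$ by at most
$|p_n-q_n|(\pi_i+\pi_j)$. By the chain rule and \eqref{eq:kl}, the pair $e$
contributes at most $Cn^{-1}E_0(\pi_i^2+\pi_j^2)$ to $K_n(k)$.

Let $i'$ lie in the same true community as $i$. Exchanging the coordinates $i$
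and $i'$ preserves $B_k$. It changes the log-likelihood of the observed pairs
by at most $C(1+\deg i+\deg i')$, where $\deg$ is the degree in $X$. Hence
$\pi_ie^{-C\deg i'}\leq e^{C(1+\deg i)}\pi_{i'}$. The $\pi_{i'}$ sum to at
most $k$ over the community, so by Jensen's inequality,
\[
  \pi_i\leq\frac kn\,e^{C(1+\deg i)}\,\frac1n\sum_{i'}e^{C\deg i'} .
\]
Every exponential moment of the degrees is bounded in $n$, so
$E_0\pi_i^2\leq Ck^2/n^2$. Now sum over $e$.
\end{proof}

\section{Exact uncertainty quantification for community structure}
\label{sec:uq}

Theorem~\ref{thm:clt} answers two questions: how high a credible level must be
to guarantee coverage, and how small a confidence set can be.

\subsection{The critical credible level}

\begin{theorem}
\label{thm:main}
Under (A) and (B),
\[
  \sup_{0<a<1}\;\biggl|\,\cover_n(a,k_n)
  -\Phi\biggl(\frac{\log(1/a)-H_n(k_n)}{\sqrt{V_n(k_n)}}\biggr)\biggr|\to0 .
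\]
In particular, the $k_n$-enlargements of all sequences of credible sets of
levels $1-a_n$ are asymptotically consistent confidence sets, if and only if,
\begin{equation}
  \label{eq:iff}
  \frac{\log(1/a_n)-H_n(k_n)}{\sqrt{n\kappa_n}}\to\infty .
\end{equation}
\end{theorem}
\begin{proof}
Combine proposition~\ref{prop:cover} with theorem~\ref{thm:clt}. Since $\Phi$
is continuous, the distribution functions converge uniformly. The equivalence
follows from $V_n(k_n)\asymp n\kappa_n$.
\end{proof}

For comparison, let $\alpha_n$ be the average of
$2k(\theta,\theta_0)(n-k(\theta,\theta_0))$ over $\theta\in B_{k_n}$.
Theorem~4.5 of \citet{KvW18} requires that, for some $C_0>1$,
\begin{equation}
  \label{eq:old2}
  a_n=o\bigl(\Pi_n(B_{k_n})\,e^{-C_0\alpha_n\lambda_n(p_n-q_n)}\bigr),
\end{equation}
which is \eqref{eq:old1} if $k_n=0$. Its assumption $p_n-q_n=o(n^{-1})$
implies $\kappa_n\to0$, and its assumption
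$n|\sqrt{p_n}-\sqrt{q_n}|\to\infty$ is equivalent to $n\kappa_n\to\infty$. So
(A) and (B) hold in that setting, provided that $p_n\asymp q_n\to0$ and
$\limsup k_n/n<1/2$.

\begin{corollary}
Under (A) and (B), there is a $\delta>0$ such that $\cover_n(a_n,k_n)\to1$
whenever,
\[
  a_n\leq\Pi_n(B_{k_n})\,e^{-\alpha_n\lambda_n(p_n-q_n)}\,e^{\delta n\kappa_n}.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:lr} and convexity, $K_n(k_n)\leq\alpha_n\lambda_n(p_n-q_n)$. By
\eqref{eq:info} and theorem~\ref{thm:local},
$I(\sigma;X)\geq2\delta n\kappa_n$ for some $\delta>0$ and large $n$. Then
\eqref{eq:split} gives $\log(1/a_n)-H_n(k_n)\geq\delta n\kappa_n$, which
implies \eqref{eq:iff}.
\end{proof}

In the Kesten-Stigum phase the rule becomes more explicit.

\begin{corollary}
\label{cor:ks}
Let $np_n\to c$ and $nq_n\to d$, for any distinct $c,d>0$.
\begin{itemize}
\item[(i.)] If $k_n=o(n^{3/4})$, $z\in\mathbb R$ and
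  $a_n=|B_{k_n}|\exp(-H_n(0)-z\sqrt{v_*n})$, then
  $\cover_n(a_n,k_n)\to\Phi(z)$.
\item[(ii.)] If $a\in(0,1)$ is fixed and $k_n/n\to\beta$, then
  $\cover_n(a,k_n)$ tends to one for $\beta>(1-x_*)/2$ and to zero for
  $\beta<(1-x_*)/2$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i.), use theorem~\ref{thm:main}, \eqref{eq:split} and
proposition~\ref{prop:constants}, noting that $K_n(k_n)=o(\sqrt n)$. For
(ii.), use proposition~\ref{prop:cover} and \eqref{eq:shell}.
\end{proof}

\begin{example}
\label{ex:explicit}
Let $p_n=c/n$, $q_n=d/n$ and $\kappa\leq1$. Then $\mu_*=\delta_0$, so,
\[
  h_*=2\log2-c\log(1+\eta)-d\log(1-\eta),\qquad
  v_*=c\log^2(1+\eta)+d\log^2(1-\eta).
\]
In this case $H_n(0)=h_*n+O(\log n)$. To see this, let $\bar P$ be the
Erd\H os-R\'enyi law with edge probability $\pb$, and $P^{\Theta_n}$ the
uniform mixture of all $P_\theta$. Then
$I(\sigma;X)=\KL(P_0\|\bar P)-\KL(P^{\Theta_n}\|\bar P)$. The first term is
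$(2\log2-h_*)n+O(1)$. The second is at most
$\log\int(dP^{\Theta_n}/d\bar P)^2d\bar P$, and this integral is the prior
mean over $\theta,\theta'$ of,
\[
  \prod_e\Bigl(1+\frac{\pb\eta^2}{1-\pb}\,\theta_e\theta'_e\Bigr)
  \leq Ce^{nR(\theta,\theta')^2}.
\]
By \eqref{eq:sphere}, that mean is $O(n^{3/2})$.

For instance, $c=3$ and $d=1$ lie exactly on the Kesten-Stigum threshold.
Where \eqref{eq:old1} asks for $a_n$ of about $4^{-n}$, lowest coverage tends
to $\Phi(z)$ at $a_n=(27/64)^ne^{-z\sqrt{v_*n}}$, with $v_*\approx0.974$.
\end{example}

The same limit holds for a posterior that does not use the values of $p_n$ and
$q_n$.

\begin{corollary}
Give $(np_n,nq_n)$ a fixed prior, independent of $\theta$, with compact
support in $(0,\infty)^2$ and a density bounded away from zero near $(c,d)$.
Then corollary~\ref{cor:ks}(i.) holds, with the same $a_n$, for credible sets
of the marginal posterior for $\theta$.
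\end{corollary}
\begin{proof}
Let $\tilde Z_A$ be $Z_A$ integrated over this prior. Parameter values within
$1/n$ of $(np_n,nq_n)$ have prior mass at least $C^{-1}n^{-2}$. They change
every log-likelihood by at most $C(1+n^{-1}\sum_eX_e)=O_{P_0}(1)$. Hence
$\log(\tilde Z_A/Z_A)\geq-O_{P_0}(\log n)$ for $A=\Theta_n$ and for
$A=B:=B_{k_n}$.

In the other direction, $E_0[\tilde Z_{\Theta_n}/Z_{\Theta_n}]=1$ by
invariance, and $E_0[\tilde Z_B/(|B|p_{\theta_0})]=1$. The variable
$Y=\log(|B|p_{\theta_0}/Z_B)$ has mean $K_n(k_n)$ and $E_0e^{-Y}=1$, so
$E_0Y^+\leq K_n(k_n)+1$. By Markov's inequality,
\[
  \log(\tilde Z_{\Theta_n}/\tilde Z_B)-J_n(k_n)
  =O_{P_0}(\log n+k_n^2/n)=o_{P_0}(\sqrt n).
\]
Proposition~\ref{prop:cover} applies unchanged to the marginal posterior.
\end{proof}

\subsection{The smallest confidence sets and credible sets}

Fix $0<\alpha<1$. Let $\mathscr M_n(\alpha)$ be the minimum of
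$\max_\theta E_\theta|\mathcal C(X)|$ over all set-valued maps $\mathcal C$,
Bayesian or not, with $P_\theta(\theta\in\mathcal C(X))\geq1-\alpha$ for every
$\theta$. Let $\mathcal E_n(X)$ be a credible set of level $1-\alpha$ with the
fewest elements. The passage from a central limit theorem to second-order
sizes is the argument of \citet{Strassen62} in source coding.

\begin{theorem}
\label{thm:size}
Under (A),
\[
  \log\mathscr M_n(\alpha)
  =H_n(0)+\bigl(\Phi^{-1}(1-\alpha)+o(1)\bigr)\sqrt{V_n(0)},
\]
and this size is attained by sets of the form
$\{\theta:\Pi(\{\theta\}|X)\geq e^{-b}\}$. Furthermore,
$\log|\mathcal E_n(X)|=H_n(0)+O_{P_0}(\sqrt{n\kappa_n})$.
\end{theorem}
\begin{proof}
Write $J,H,V$ for the quantities with $k=0$, and let $z=\Phi^{-1}(1-\alpha)$
and $\delta>0$. The set $\{\theta:\Pi(\{\theta\}|X)\geq e^{-b}\}$ has at most
$e^b$ elements and coverage $P_0(J\leq b)$ at every $\theta$. For
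$b=H+(z+\delta)\sqrt V$ this coverage exceeds $1-\alpha$ when $n$ is large.
Conversely, any confidence set of level $1-\alpha$ satisfies,
\[
  1-\alpha\leq\EE\,\Pi(\mathcal C(X)|X)
  \leq P_0(J\leq b)+e^{-b}\,\EE|\mathcal C(X)| .
\]
For $b=H+(z-\delta)\sqrt V$ this gives
$\EE|\mathcal C(X)|\geq e^b(\Phi(z)-\Phi(z-\delta)-o(1))$. Since $V\to\infty$,
the first assertion follows.

For $L>0$, let $A$ be the set of $\theta$ with
$|\log\Pi(\{\theta\}|X)+H|\leq L\sqrt V$. By invariance and Chebyshev's
inequality, $E_0\Pi(A^c|X)\leq L^{-2}$. So with probability $1-O(L^{-2})$ we
have $\Pi(A^c|X)\leq\frac12\min(\alpha,1-\alpha)$. On this event $A$ is a
credible set of level $1-\alpha$, and
$\Pi(\mathcal E_n\cap A|X)\geq(1-\alpha)/2$. Therefore,
\[
  \tfrac12(1-\alpha)\,e^{H-L\sqrt V}\leq|\mathcal E_n(X)|\leq|A|
  \leq e^{H+L\sqrt V}.\qedhere
\]
\end{proof}

\section{Conclusions and discussion}
\label{sec:disc}

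When the signal-to-noise ratio is bounded, the conversion of credible sets
into confidence sets is governed by the entropy of the posterior. Lowest
coverage rises from zero to one along a Gaussian curve, in a window of width
$\sqrt{n\kappa_n}$ for $\log(1/a_n)$. The same mean and variance fix the size
of the best confidence set of any kind. In the Kesten-Stigum phase,
enlargement by a radius $o(n^{3/4})$ multiplies the admissible $a_n$ by the
volume of the ball, to the precision of the window.

Some questions are not settled here. First, the centre of the window is the
exact quantity $H_n(k_n)$. Above the Kesten-Stigum threshold we have shown
$H_n(0)=h_*n+o(n)$, but not that the remainder is $o(\sqrt n)$, as it is in
example~\ref{ex:explicit}. Second, condition (B) excludes radii proportional
to $n$ when $\kappa>0$. For those radii the bound $V_n(k)\leq Cn\kappa_n$
still confines the transition to a window of width $O(\sqrt n)$ around
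$H_n(k)$, but we have not determined its profile. Third, we do not treat
$\kappa_n\to\infty$, where the recovery theorems of \citet{KvW18} apply.

Finally, the proof of lemma~\ref{lem:area} uses uniqueness of the non-trivial
fixed point of belief propagation. With many communities uniqueness can fail,
and an extension to such models would need a different argument at that step.

\appendix

\section{Notation and standard inequalities}
\label{app:defs}

The letter $C$ denotes positive constants that may change from line to line.
They do not depend on $n$ or $\ell$, and bounds are meant for large $n$. We
write $y_n\asymp z_n$ if $C^{-1}\leq y_n/z_n\leq C$. The standard normal
distribution function is $\Phi$, mutual information is $I$, and
Kullback-Leibler divergence is $\KL$. Confidence sets are asymptotically
consistent if their coverage tends to one for every sequence of true
assignments. For Bernoulli laws,
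\begin{equation}
  \label{eq:kl}
  \frac{(r-s)^2}{2\max(r,s)}\leq\KL(\mathrm{Ber}(r)\|\mathrm{Ber}(s))
  \leq\frac{(r-s)^2}{s(1-s)} .
\end{equation}

Let $X^t$ arise from $X$ by keeping each entry with probability $t$ and
resampling it otherwise. For any function $F$ of the graph,
\begin{equation}
  \label{eq:cov}
  \Var_0F=\int_0^1\sum_ev_e\,E_0\bigl[\Delta_eF(X)\,\Delta_eF(X^t)\bigr]\,dt
  \leq\sum_ev_eE_0(\Delta_eF)^2 .
\end{equation}
Indeed, if $F$ has coefficients $\hat F_S$ in the orthonormal basis
$\prod_{e\in S}(X_e-r_e)/\sqrt{v_e}$, then the integrand equals
$\sum_S|S|t^{|S|-1}\hat F_S^2$. The upper bound is the Efron-Stein inequality.

For bounded $Y_e\geq0$ and increasing $\sigma$-fields $\scrF_e$,
\begin{equation}
  \label{eq:doob}
  E\Bigl(\sum_eE[Y_e|\scrF_e]\Bigr)^2\leq4\,E\Bigl(\sum_eY_e\Bigr)^2 .
\end{equation}
To see this, put $y_e=E[Y_e|\scrF_e]$ and $S=\sum_ey_e$. Then
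$ES^2\leq2E\sum_eY_e\sum_{f\leq e}y_f\leq2E[S\sum_eY_e]$, and the
Cauchy-Schwarz inequality applies.

We use the martingale central limit theorem in the following form
\citep[chapter~3]{Hall80}. Consider sums of uniformly bounded martingale
differences, with variances $V_n\to\infty$ and predictable variations $W_n$.
If $W_n/V_n\to1$ in probability, the sums divided by $\sqrt{V_n}$ are
asymptotically standard normal.

\section{Broadcast trees and belief propagation}
\label{app:trees}

In the tree $\scrT(c,d)$ the root has a uniform label in $\{-1,1\}$. Every
vertex independently has $\mathrm{Poisson}(c)$ children with its own label and
$\mathrm{Poisson}(d)$ children with the opposite label. The parameters of the
tree are $\kappa=(c-d)^2/(c+d)$ and $\eta=(c-d)/(c+d)$.

\begin{definition}
Let $\mu$ be a law on $[-1,1]$ and $\kappa\geq0$. For $0<|\eta|<1$, let
$Q_{\kappa,\eta}\mu$ be the law of $\tanh\Lambda$, where,
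\[
  \Lambda=\sum_{j=1}^{K}\artanh(\eta\,\xi_jM_j).
\]
Here $K\sim\mathrm{Poisson}(\kappa/\eta^2)$, the $\xi_j$ are signs with mean
$\eta$, the $M_j$ have law $\mu$, and all are independent. For $\eta=0$, take
$\Lambda$ normal with mean $\kappa\int m\,d\mu$ and variance
$\kappa\int m^2d\mu$. Call $\mu$ \emph{symmetric} if the measure
$(1-m)\,d\mu(m)$ is even, and write $x(\mu)=\int m^2d\mu$.
\end{definition}

The characteristic function of $\Lambda$ at $z$ is
$\exp(\kappa\int\phi_\eta(m)\,d\mu(m))$, where
$\phi_\eta(m)=\eta^{-2}E[e^{iz\artanh(\eta\xi_1m)}-1]$. As $\eta\to0$, this
converges uniformly in $m$ to $\phi_0(m)=izm-z^2m^2/2$. Hence
$Q_{\kappa,\eta}\mu$ is jointly weakly continuous in $(\kappa,\eta,\mu)$. The
value $\eta=0$ accounts for growing degrees.

Symmetric laws form a weakly closed set that is preserved by $Q$, and they
satisfy $\int m\,d\mu=x(\mu)$. Suppose that the shape of $\scrT(c,d)$ is
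observed, and that each label in generation $\ell$ is revealed with
probability $\epsilon$. By Bayes's rule, the root label times its conditional
mean has law $Q_{\kappa,\eta}^\ell(\epsilon\delta_1+(1-\epsilon)\delta_0)$,
independently of the root label.

\begin{theorem}[\citealp{YP22}; \citealp{DAM17}]
\label{thm:yp}
For $\kappa\geq0$ and $|\eta|<1$, the operator $Q_{\kappa,\eta}$ has at most
one symmetric fixed point other than $\delta_0$. Denote it by
$\mu_*(\kappa,\eta)$, and put $\mu_*(\kappa,\eta)=\delta_0$ if there is none.
For every symmetric $\mu\neq\delta_0$, the iterates $Q^\ell_{\kappa,\eta}\mu$
converge weakly to $\mu_*(\kappa,\eta)$.
\end{theorem}

For $\eta\neq0$ this is theorem~1 of \citet{YP22}, stated there in the
variable $2\artanh m$. For $\eta=0$, the law $Q\mu$ depends only on $x(\mu)$,
and $x(Q\mu)=G(\kappa x(\mu))$, where $G(y)=E\tanh(y+\sqrt yZ)$ with $Z$
standard normal. The assertion then holds because $G$ is bounded, increasing
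and strictly concave, with $G(0)=0$ (\citealp{DAM17}; see also
\citealp[section~IV-C]{YP22}).

The threshold in the next lemma is classical \citep{EKPS00}. We include the
short argument because it also gives continuity.

\begin{lemma}
\label{lem:tree}
The number $x_*(\kappa,\eta)=x(\mu_*(\kappa,\eta))$ is less than one. It
vanishes for $\kappa\leq1$ and is at least $1-1/\kappa$ for $\kappa>1$.
Moreover, $x_*(t\kappa,\eta)\to x_*(\kappa,\eta)$ as $t\uparrow1$.
\end{lemma}
\begin{proof}
We claim that $x_\ell=x(Q^\ell\delta_1)$ satisfies,
\begin{equation}
  \label{eq:recursion}
  \frac{\kappa x_\ell}{1+\kappa x_\ell}\leq x_{\ell+1}
  \leq1-e^{-\kappa x_\ell}.
\end{equation}
By continuity we may assume $\kappa>0$ and $\eta\neq0$. Put
$D=\kappa/\eta^2$. Let $m_j$ be the conditional mean of the label of the
$j$-th child of the root, given the observations in its subtree. The sum
$\sum_jm_j$ has covariance $D\eta x_\ell$ with the root label, and second
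moment $Dx_\ell+D^2\eta^2x_\ell^2$. The Cauchy-Schwarz inequality gives the
lower bound.

For the upper bound, consider two disjoint groups of subtrees that separately
give conditional means of absolute values $a$ and $b$ for the root label.
Given $a,b$, their signs agree with probability $(1+ab)/2$. The combined
conditional mean $m$ therefore satisfies,
\[
  E[1-m^2|a,b]=\frac{(1-a^2)(1-b^2)}{1-a^2b^2}\geq(1-a^2)(1-b^2).
\]
One subtree gives the mean $\eta m_j$, so by induction
$1-x_{\ell+1}\geq E(1-\eta^2x_\ell)^K=e^{-\kappa x_\ell}$.

Since $x_0=1$, the bounds on $x_*$ follow from \eqref{eq:recursion}.
Continuity is trivial for $\kappa\leq1$. For $\kappa>1$, every weak limit
point of $\mu_*(t\kappa,\eta)$ as $t\uparrow1$ is a symmetric fixed point of
$Q_{\kappa,\eta}$ with second moment at least $1-1/\kappa$. By
theorem~\ref{thm:yp} it equals $\mu_*(\kappa,\eta)$.
\end{proof}

The last lemma is the usual coupling of neighbourhoods with trees
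\citep[cf.][]{MNS15}, in a version for exact bi-sections. The neighbourhood of
depth $\ell$ of a vertex $i$ consists of the vertices within distance $\ell$
of $i$ and the edges that meet $U_i$. Put $c_n=np_n/(1-p_n)$ and
$d_n=nq_n/(1-q_n)$. Then $c_n/d_n=e^{\lambda_n}$, so given its shape, the
labels of $\scrT(tc_n,td_n)$ follow an Ising model with coupling exactly
$\lambda_n/2$. The parameters of this tree converge to $(t\kappa,\eta)$.

\begin{lemma}
\label{lem:coupling}
Assume $n\pb\leq n^{o(1)}$, and fix $\ell\geq1$ and $0<t\leq1$. Under $\PP$,
retain each edge independently with probability $t$. The labelled
neighbourhoods of depth $\ell$ of any $O(\log^2n)$ given vertices can be
coupled with independent copies of $\scrT(tc_n,td_n)$, cut at generation
$\ell$, so that with high probability they are disjoint and isomorphic to
these trees.
\end{lemma}
\begin{proof}
The labels of the given vertices are within $O(n^{-1}\log^4n)$ of independent
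uniform signs in total variation. Explore the neighbourhoods breadth-first, as
long as fewer than $n^{1/4}$ vertices have been found. The vertex being
processed has a new edge to a vertex already found with probability
$O(n^{1/4}\pb)$. Its numbers of new neighbours with equal and opposite labels
are independent binomials, with $n-O(n^{1/4})$ trials and success
probabilities $tp_n$ and $tq_n$. The total variation distance between
$\mathrm{Bin}(m,r)$ and $\mathrm{Poisson}(y)$ is at most $mr^2+|mr-y|$. So
each step fails with probability
$O(n^{1/4}\pb+n\pb^2)\leq n^{-3/4+o(1)}$, and there are at most $n^{1/4}$
steps. The expected total size of the trees is at most $n^{o(1)}$, so with high
probability the exploration ends before $n^{1/4}$ vertices have been found.
\end{proof}

\end{document}
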